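\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\mads}{\textsc{Mads}\xspace}
\newcommand{\dpmads}{\textsc{DpMads}\xspace}
\newcommand{\mpmads}{\textsc{MpMads}\xspace}
\newcommand{\rpds}{\textsc{RpDs}\xspace}

\title{Convergence to local minimisers of noisy discontinuous\\
blackboxes with adaptive precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
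An adaptive precision blackbox returns objective values corrupted by a normal
noise whose standard deviation is set by the user. For nonsmooth problems, the
convergence theory of noisy direct search with vanishing steps stops at Clarke
stationarity. This work obtains local minimality. It studies a direct search in
which the standard deviation of each comparison is drawn at random around a
nominal level. This level and the frame size may be raised or lowered by any
data-driven rule, subject to a summability condition. The objective may be
discontinuous and have hidden constraints. Suppose that it is semialgebraic, that
its level sets are bounded and that its epigraph is the closure of its interior.
Then, almost surely, all accumulation points lie in a single connected set of
local minimisers, and the objective values converge to the value on that set.
For an arbitrary locally Lipschitz objective with bounded level sets, all
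accumulation points are stationary for the limiting subdifferential. Each
conclusion requires a divergence condition on the parameters, and both conditions
are shown to be sharp.

\medskip
\noindent\textbf{Keywords:} blackbox optimization, adaptive precision, direct
search, local minimiser, discontinuous function, hidden constraint.

%===================================%
\section{Introduction}
%===================================%

The subject of this work is the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x),\qquad f:\R^n\to\R\cup\{+\infty\},
\end{equation}
where $f$ is known only through a simulation. The simulation may fail, so the set
$D_f$ on which $f$ is finite acts as a hidden constraint, and $f$ may jump inside
$D_f$. As in Alarie, Audet, Bouchet and Le Digabel~\cite{AABL}, the blackbox has
\emph{adaptive precision}. A call at $x$ with a chosen $\sigma>0$ returns
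$f_\sigma(x)$, the sum of $f(x)$ and an independent $\mathcal N(0,\sigma^2)$
error, and costs $\sigma^{-2}$ Monte-Carlo draws.

The main theorem of~\cite{AABL}, numbered 3.9 there, concerns two variants of
\mads~\cite{MADS} named \mpmads and \dpmads. It assumes that $D_f=\R^n$ and that
the level sets are bounded, and its proof uses local Lipschitz continuity. It
asserts that, almost surely, at least one refined point is Clarke stationary. Such
a point can be a saddle or even a local maximiser, and the other accumulation
points are not described. Three lines of research bear on how far this can be
improved.

The first makes the estimates accurate relative to the step length $\delta$. It
includes \textsc{StoMads}~\cite{StoMADS} and its constrained
version~\cite{StoPB}. Rinaldi, Vicente and Zeffiro~\cite{RVZ} lower the number of
draws per iteration from $\delta^{-4}$ to $\delta^{-2-\varepsilon}$, and Palmieri,
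Rinaldi and Shashaani~\cite{PRS} add extrapolation and a complexity bound; see
also the survey~\cite{Survey}. For nonsmooth functions, the asymptotic conclusion
is still Clarke stationarity along suitable subsequences. Outside direct search,
the schemes of~\cite{ACFG} accept noisy discontinuous functions and drive a
smoothed gradient to zero, which is again only a necessary condition.

The second obtains minimality by sampling a region that never shrinks. With exact
evaluations, the covering step of Audet, Bouchet and Bourdin~\cite{ABB} makes the
trial points dense in a ball of fixed radius, and the refined points are then
local minimisers for a wide class of discontinuous functions. With noisy
evaluations, blind random search~\cite{ZS} samples the entire domain forever.

The third regards the noise as a temperature. Ball, Fink and Bowler~\cite{BFB}
observe that keeping the lower of two noisy observations nearly reproduces the
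acceptance rule of Barker~\cite{Barker}, and Ball, Branke and Meisel~\cite{BBM}
obtain exact reversibility by sequential sampling. The convergence theorems for
noisy annealing in~\cite{BG,GP} concern finite sets and slow prescribed cooling,
and they hold in probability.

The present work brings the third idea to direct search with vanishing steps and
data-driven precision. The resulting algorithm is called \rpds
(\emph{Randomised Precision Direct Search}). Under the conditions on its parameters
given in Section~\ref{sec:algo}, the following holds almost surely.
\begin{itemize}
\item For every lower semicontinuous $f$ with bounded level sets, the true
objective values converge (Theorem~\ref{th:values}).
\item For the functions of~\cite{AABL}, \emph{every} accumulation point is
stationary for the \emph{limiting} subdifferential, which is stronger than Clarke
stationarity (Theorem~\ref{th:stat}).
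\item For tame functions, possibly discontinuous and with hidden constraints,
every accumulation point is a \emph{local minimiser} (Theorem~\ref{th:min}). This
is the main result. It needs no nondegeneracy assumption and no covering step.
\end{itemize}
The last two conclusions appear to be new for noisy direct search with vanishing
steps. Section~\ref{sec:2} describes the algorithm and Section~\ref{sec:3} analyses
it. Section~\ref{sec:4} shows that the divergence conditions are sharp. It also
shows that the theorem of~\cite{AABL} can fail under its stated hypotheses, so that
some change to the algorithm is unavoidable. No result of~\cite{AABL} is used.

%===================================%
\section{A precision-randomising algorithm}\label{sec:2}
%===================================%

This section fixes the class of problems, then builds the algorithm from a single
noisy comparison.

\subsection{Notations and optimality conditions}

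The norm $\|\cdot\|$ is the maximum norm, and $B(x,r)$ is the closed cube of
centre $x$ and radius $r$. \emph{Throughout, $f$ is lower semicontinuous, its
level sets $L_c=\{x: f(x)\le c\}$, $c\in\R$, are bounded, and a point $x^0\in D_f$
is given.} The level sets are therefore compact and $f$ is bounded below. Outside
$D_f$ the blackbox returns $+\infty$.

Let $f$ be finite and Lipschitz near $x$. The point $x$ is \emph{stationary},
written $0\in\partial f(x)$, if there are $y_j\to x$ and $v_j\to0$ such that, for
each $j$,
\[
 f(y)\ge f(y_j)+v_j^\top(y-y_j)+o(\|y-y_j\|)\quad\text{as }y\to y_j .
\]
Here $\partial f$ is the limiting subdifferential, whose convex hull is the Clarke
subdifferential~\cite{RW}. Stationarity thus implies that the Clarke derivative
$f^\circ(x;d)$ is nonnegative for all $d$. The converse fails for $x^2-|x|$ at
the origin.

For $x\in D_f$, let $C(x)$ be the connected component of $L_{f(x)}$ containing $x$.
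The \emph{drop}
\[
 \Delta(x)=f(x)-\min_{C(x)}f
\]
is the decrease available from $x$ without rising above $f(x)$. A \emph{minimal
plateau} is a nonempty compact connected set $C\subseteq D_f$ on which $f$ is
constant, and which has a neighbourhood $O$ such that $f$ is strictly larger on
$O\setminus C$. It may be a single point. All its points are local minimisers.

\begin{definition}[Thick and tame functions]
The function $f$ is \emph{thick} if for each $c$ there are an integer $q\ge1$ and
$s_0>0$ such that the set
\[
 A(x,s)=\{y\in B(x,s): f(y)\le f(x)+s\}
\]
has volume at least $s^q$ for all $x\in L_c$ and $s\in(0,s_0]$. It is \emph{tame}
if, in addition, each $L_c$ has finitely many connected components and $f$ takes
finitely many values at the local minimisers lying in $L_c$.
\end{definition}

Thickness rules out low values that no sampling could detect; a qualitative
assumption with the same purpose is made in~\cite{ABB}. Lemma~\ref{lem:classes}
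provides large classes of tame functions.

\subsection{A comparison with randomised precision}

Let $W=\sum_{j\ge1}E_j/j^2$, where the $E_j$ are independent exponential variables
of mean one. Equivalently, $\sqrt{W/2}$ follows the Kolmogorov law. Given a
\emph{noise level} $\tau>0$, two points are compared by drawing $W$ and observing
each point once with $\sigma=\tau\sqrt W$. The difference of the two errors is
$\tau\Lambda$, where $\Lambda=\sqrt{2W}Z$ and $Z$ is standard normal and
independent of $W$. Since
\[
 \E\,e^{it\Lambda}=\E\,e^{-t^2W}=\prod_{j\ge1}\Big(1+\frac{t^2}{j^2}\Big)^{-1}
 =\frac{\pi t}{\sinh \pi t},
\]
the variable $\Lambda$ is standard logistic: $\mathbb P(\Lambda>t)=1/(1+e^t)$. This
representation of the logistic law is due to Andrews and Mallows~\cite{AM}. The
randomisation is inexpensive, because
$\E[1/W]=\int_0^\infty\E\,e^{-sW}ds=7\zeta(3)/\pi^2<1$. A comparison costs fewer
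than $2\tau^{-2}$ draws on average.

\subsection{Direct search with dynamic precision control}\label{sec:algo}

Algorithm~\ref{algo} keeps the search and poll steps of \mads. It differs from
\dpmads in that the poll tests one uniformly distributed point of the frame, with
no mesh, and that each comparison uses new observations. Past observations remain
available for choosing the parameters and the search points. The vectors $u^k$ are
independent and uniform on $[-1,1]^n$.

\begin{algorithm}[ht]
\caption{\rpds}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in D_f$ and $\mu>0$
\For{$k=0,1,2,\dots$}
 \State Choose from the past $\delta_k,\tau_k\in(0,1]$ and one of the two steps:
 \Statex \hspace{3em}\emph{Search:} any $y^k$ chosen from the past, with
         $\mu_k=\mu\|y^k-x^k\|$
 \Statex \hspace{3em}\emph{Poll:} $y^k=x^k+\delta_ku^k$, with $\mu_k=0$
 \State Draw an independent copy $W_k$ of $W$ and set
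        $\sigma_k\gets\tau_k\sqrt{W_k}$
 \State Observe $f_{\sigma_k}(x^k)$ and $f_{\sigma_k}(y^k)$
 \State $x^{k+1}\gets y^k$ if $f_{\sigma_k}(y^k)+\mu_k<f_{\sigma_k}(x^k)$, and
        $x^{k+1}\gets x^k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\F_k$ be the $\sigma$-algebra generated by the earlier iterations and by the
choices made at the start of iteration $k$. The candidate is accepted if and only if
\begin{equation}\label{eq:accept}
 f(y^k)+\mu_k-f(x^k)<\tau_k\Lambda_k,
\end{equation}
where $\Lambda_k$ is standard logistic, and $\Lambda_k$, $u^k$ and $\F_k$ are
independent.

Let $\mathcal P$ be the set of poll iterations. A \emph{phase} is either one search
iteration or a maximal run of consecutive polls with the same $(\delta,\tau)$. Let
$\mathcal I$ be the set of iterations that end a phase. The analysis involves three
conditions:
\begin{align*}
 C_0:&\quad \delta_k\to0\quad\text{and}\quad
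      \sum_{k\in\mathcal I}\tau_k\log(k+2)<\infty,\\
 C_1:&\quad \sum_{k\in\mathcal P}\gamma_k=\infty,\quad\text{where }
      \gamma_k=\frac{\delta_k^2}{\delta_k+\tau_k},\\
 C_2:&\quad \sum_{k\in\mathcal P}\min(\delta_k,\tau_k)^q=\infty
      \quad\text{for every integer }q\ge1 .
\end{align*}
As the parameters are random, these conditions are events. Note that $C_2$ implies
$C_1$. The sum in $C_0$ has one term per phase rather than one per iteration.
Neither $\delta_k$ nor $\tau_k$ has to be monotone, and no relation between them is
imposed. Under $C_0$ every phase is finite, so $\tau_k\log(k+2)\to0$ and
\begin{equation}\label{eq:summable}
 \sum_{k\ge0} e^{-c/\tau_k}<\infty\quad\text{for every }c>0 .
\end{equation}

\subsection{Practical implementation and other noise laws}\label{sec:impl}

The conditions can be enforced around any heuristic, such as the p-value rule
of~\cite{AABL}. For $j\ge1$, let the block $2^j\le k<2^{j+1}$ begin with a bounded
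number of searches and continue with polls. At the start of the block, take the
values suggested by the heuristic and clip them so that $\delta\le1/j$ and
$\tau\le j^{-3}$. Then $C_0$ holds. Condition $C_1$ holds if $\delta\ge2^{-j/2}$ in
infinitely many blocks, and $C_2$ holds if $\min(\delta,\tau)\ge j^{-4}$ in
infinitely many blocks. The other blocks may use any higher precision. If
$\sigma_k$ exceeds the largest value that the blackbox supports, the missing normal
noise is added to its output.

Normality can be dispensed with at the price of a higher precision, in the spirit
of~\cite{GP}. Suppose only that the error of a call with parameter $\sigma$ has
conditional mean absolute value at most $\sigma$. Choose $\sigma_k$ from the past
so that $\sum_k\sigma_k/\tau_k<\infty$, draw an independent logistic variable
$\Lambda_k$, and apply~\eqref{eq:accept} to the observed values. The logistic
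density is at most $1/4$, so the decision differs from~\eqref{eq:accept} with
conditional probability at most $\sigma_k/(2\tau_k)$. By the conditional
Borel--Cantelli lemma, this happens finitely often. The proofs of
Section~\ref{sec:3} use~\eqref{eq:accept} only for large $k$, so they also cover
this variant.

%===================================%
\section{Convergence analysis}\label{sec:3}
%===================================%

During a poll phase the incumbents form a reversible Markov chain. The idea of the
proof is that such a chain climbs by at most $O(\tau\log k)$ over the whole phase,
and that each move it makes in a region from which descent is possible must be
paid for by a decrease of $f$. Since $f$ is bounded below, the total payment is
finite.

Two standard facts are used~\cite[Chapter VII]{Neveu}. If $Y_k\in[0,1]$ is
$\F_{k+1}$-measurable, then $\sum Y_k$ and $\sum\E[Y_k\mid\F_k]$ almost surely
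converge or diverge together (\emph{L\'evy's lemma}). A martingale with bounded
increments converges almost surely on the event where its conditional variances
are summable.

\subsection{Technical lemmas}

The first lemma identifies thick and tame functions.

\begin{lemma}[Classes of tame functions]\label{lem:classes}
\emph{(i)} If $f$ is finite and locally Lipschitz on $\R^n$, it is thick with
$q=n+1$. If it is also definable in an o-minimal structure, it is tame.
\emph{(ii)} If the epigraph of $f$ is semialgebraic or globally subanalytic, and is
the closure of its interior, then $f$ is tame.
\end{lemma}

\begin{proof}
A definable set has finitely many connected components, and a positive
semialgebraic or globally subanalytic function of $s\in(0,1]$ dominates a power of
$s$ near zero~\cite{vdDM}. A value taken at a local minimiser is the minimum of $f$
over a cube with rational centre and radius, so these values form a countable set.
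When $f$ is definable, this set is definable, hence finite. Only thickness remains
to be proved.

In case (i), let $\ell\ge1$ be a Lipschitz constant on $L_c+B(0,1)$. Then
$A(x,s)\supseteq B(x,s/\ell)$ for $x\in L_c$ and $s\le1$.

In case (ii), every $A(x,s)$ with $x\in D_f$ has nonempty interior, because
$(x,f(x))$ is a limit of interior points of the epigraph. Let $\varrho(x,s)$ be the
supremum of the radii of the cubes contained in $A(x,s)$, and let
$\varrho(s)=\inf_{x\in L_c}\varrho(x,s)$. If $x_j\to x$ in $L_c$, lower
semicontinuity gives $A(x,s/2)\subseteq A(x_j,s)$ for large $j$. Compactness of
$L_c$ then yields $\varrho(s)>0$. The function $\varrho$ is semialgebraic or
globally subanalytic, so it dominates a power of $s$ near zero.
\end{proof}

For the rest of this subsection, $\delta,\tau\in(0,1]$ are given and all integrals
are over $D_f$. Set
\[
 w(x)=e^{-f(x)/\tau},\qquad
 \nu(x,y)=(2\delta)^{-n}\ind_{\{\|x-y\|\le\delta\}},\qquad
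 \alpha(x,y)=\frac{w(y)}{w(x)+w(y)} .
\]
By~\eqref{eq:accept}, repeated polls with these parameters form a Markov chain
$(z^i)$ on $D_f$, called the \emph{frozen chain}. From $x$, it proposes $y$ with
density $\nu(x,\cdot)$ and accepts it with probability $\alpha(x,y)$. Let $P$ be
its transition operator on the space $L^2(w)$, with norm $\|g\|_w^2=\int wg^2$.
Define
\[
 \Gamma_g(x,y)=\min\{w(x),w(y)\}\,(g(x)-g(y))^2,\qquad
 \En(g)=\frac14\iint\nu(x,y)\,\Gamma_g(x,y)\,dx\,dy .
\]
The quantity $w(x)\alpha(x,y)$ is symmetric and lies between
$\frac12\min\{w(x),w(y)\}$ and $\min\{w(x),w(y)\}$. Hence $P$ is self-adjoint and
\begin{equation}\label{eq:dirichlet}
 \langle g,Pg\rangle_w
 =\|g\|_w^2-\frac12\iint\nu(x,y)w(x)\alpha(x,y)(g(x)-g(y))^2\,dx\,dy
 \le\|g\|_w^2-\En(g).
\end{equation}

The next lemma turns a functional inequality into a statement on trajectories.
Bounding an additive functional through the norm of a tilted operator is
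classical~\cite{Lezaud}. Here the increment of $f$ is included in the functional,
which makes the bound uniform in $f$, $\delta$, $\tau$ and the starting point.

\begin{lemma}[Exponential bound for the frozen chain]\label{lem:exp}
Let $U\subseteq D_f$ be a Borel set, and let $\lambda\in[0,1/4]$ and $\theta\ge0$
satisfy
\begin{equation}\label{eq:leak}
 3\lambda\int_Uwg^2\le\En(g)+\theta\|g\|_w^2\qquad\text{for all }g\in L^2(w).
\end{equation}
Set $\varphi(x,y)=\lambda(1+|f(x)-f(y)|/\tau)$ if $x$ and $y$ are distinct points
of $U$, and $\varphi(x,y)=0$ otherwise. For every $z^0=x\in D_f$ and $N\ge1$,
\[
 \E\exp\Big(\frac{f(z^N)-f(x)}{2\tau}+\sum_{i=0}^{N-1}\varphi(z^i,z^{i+1})\Big)
 \le3N^{1+n/2}e^{\theta N}.
\]
\end{lemma}

\begin{proof}
With $t=|f(x)-f(y)|/\tau$ and $\varphi=\varphi(x,y)$, one has
\begin{equation}\label{eq:elementary}
\begin{gathered}
 w(x)\alpha(x,y)\le e^{-t/2}\sqrt{w(x)w(y)},\qquad e^{\varphi-t/2}\le2,\\
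 (e^\varphi-1)e^{-t/2}\le\lambda(1+t)e^{(1-t)/4}\le3\lambda .
\end{gathered}
\end{equation}
Let $Tg(x)=\E[e^{\varphi(x,z^1)}g(z^1)\mid z^0=x]$. This operator preserves
nonnegativity. It is bounded on $L^2(w)$ by~\eqref{eq:elementary}, and it is
self-adjoint because $\varphi$ is symmetric. For $g\ge0$,
\[
 \langle g,(T-P)g\rangle_w
 \le3\lambda\iint_{U\times U}\nu(x,y)\sqrt{w(x)}g(x)\sqrt{w(y)}g(y)\,dx\,dy
 \le3\lambda\int_Uwg^2 .
\]
With~\eqref{eq:dirichlet} and~\eqref{eq:leak}, this gives
$|\langle g,Tg\rangle_w|\le\langle|g|,T|g|\rangle_w\le(1+\theta)\|g\|_w^2$ for all
$g$. Therefore $\|T\|\le e^\theta$.

Let $b=w^{-1/2}$ on $B(x,N\delta)\cap D_f$ and $b=0$ elsewhere, so that
$\|b\|_w\le(2N\delta)^{n/2}$. The expectation in the statement equals
$\sqrt{w(x)}\,T^Nb(x)$. Split it according to the time of the first move. The
trajectory that never moves contributes at most $1$. Those whose first move is the
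$i$-th step, $1\le i\le N$, contribute at most
\begin{align*}
 \sqrt{w(x)}\int\nu(x,y)\alpha(x,y)e^{\varphi(x,y)}\,T^{N-i}b(y)\,dy
 &\le2\int\nu(x,y)\sqrt{w(y)}\,T^{N-i}b(y)\,dy\\
 &\le2(2\delta)^{-n/2}\|T^{N-i}b\|_w\le2N^{n/2}e^{\theta N},
\end{align*}
by~\eqref{eq:elementary} and the Cauchy--Schwarz inequality. Summing over $i$ ends
the proof.
\end{proof}

\begin{definition}[Leaking set]
A Borel set $U\subseteq D_f$ \emph{leaks at rate} $\lambda(\delta,\tau)\ge0$ if
there are $c,t_0>0$ such that, whenever $\delta,\tau\le t_0$, one has
$\lambda(\delta,\tau)\le1/4$ and~\eqref{eq:leak} holds with
$\lambda=\lambda(\delta,\tau)$ and $\theta=e^{-c/\tau}$.
\end{definition}

Two families of leaking sets are constructed below by the path method of Holley and
Stroock~\cite{HS}. An inequality restricted to the region to be left is also used
by Zhang, Liang and Charikar~\cite{ZLC} for Langevin dynamics. Both constructions
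rest on the following estimate.

\begin{lemma}[Estimate along a chain of points]\label{lem:chain}
Let $x_0,\dots,x_m\in D_f$ satisfy $f(x_j)\le f(x_0)+a\tau$ for all $j$, and
$f(x_m)\le f(x_0)-a'\tau$. Then $h=wg^2$ satisfies
\[
 h(x_0)\le2me^a\sum_{j=0}^{m-1}\Gamma_g(x_j,x_{j+1})+2e^{-a'}h(x_m).
\]
\end{lemma}

\begin{proof}
Multiply $g(x_0)^2\le2m\sum_j(g(x_j)-g(x_{j+1}))^2+2g(x_m)^2$ by $w(x_0)$, and use
$w(x_0)\le e^aw(x_j)$ and $w(x_0)\le e^{-a'}w(x_m)$.
\end{proof}

The first family consists of neighbourhoods of non-stationary points. A standard
penalisation argument shows that descent is likely there at every small scale.

\begin{lemma}[Descent near a non-stationary point]\label{lem:descent}
Let $f$ be finite and Lipschitz near $\bar x$, with $0\notin\partial f(\bar x)$.
There are $r,\ell,\eta>0$ and $\kappa\in(0,1]$ with the following properties. The
function $f$ is $\ell$-Lipschitz on $B(\bar x,3r)$. For all $x\in B(\bar x,2r)$ and
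$R\in(0,r]$, the points $y$ with $f(y)\le f(x)-\eta R/2$ occupy at least a fraction
$\kappa$ of the volume of $B(x,R)$.
\end{lemma}

\begin{proof}
The first claim is that $\min_{B(x,R)}f\le f(x)-\eta R$ for all such $x$ and $R$,
provided that $r$ and $\eta$ are small. Otherwise there are $x_j\to\bar x$ and
$R_j\to0$ with $\min_{B(x_j,R_j)}f>f(x_j)-R_j/j$. The function
$f(y)+\|y-x_j\|_2^2/(jR_j)$ then exceeds $f(x_j)$ on the boundary of $B(x_j,R_j)$,
so it has an interior minimiser $y_j$. The vectors $v_j=-2(y_j-x_j)/(jR_j)$ tend to
zero and show that $\bar x$ is stationary, a contradiction.

Reduce $r$ so that $f$ is $\ell$-Lipschitz on $B(\bar x,3r)$, with $\ell\ge\eta$.
Every point of $B(x,R)$ within distance $\eta R/(2\ell)$ of a minimiser of $f$ over
$B(x,R)$ has the required value. Thus $\kappa=(\eta/(4\ell))^n$ is suitable.
\end{proof}

\begin{lemma}[Neighbourhoods of non-stationary points leak]\label{lem:leak1}
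In the setting of Lemma~\ref{lem:descent}, the cube $B(\bar x,r)$ leaks at rate
$c_0\delta^2/(\delta+\tau)^2$ for some $c_0>0$.
\end{lemma}

\begin{proof}
Choose $M\ge1$ with $e^{-\eta M/4}\le\kappa/2$. Let $m=\lceil M\tau/\delta\rceil$
and $R=m\delta$, so that $M\tau\le R\le M\tau+\delta$. Take $t_0$ small enough to
ensure $R\le r$.

Fix $x\in B(\bar x,2r)$, let $v$ be uniform on $[-\delta,\delta]^n$, and set
$x_j=x+jv$. The point $x_m$ is uniform on $B(x,R)$, so
$f(x_m)\le f(x)-\eta R/2$ with probability at least $\kappa$. In that case
Lemma~\ref{lem:chain} applies with $a=2M\ell$ and $a'=\eta R/(2\tau)$. Indeed,
either $m=1$ and there is no intermediate point, or $\delta<M\tau$ and
$R\le2M\tau$.

Write $J(t)=\int_{B(\bar x,t)}wg^2$. Averaging over $v$ and integrating over
$x\in B(\bar x,t)$ gives, for $t\le2r$,
\[
 \kappa J(t)\le8m^2e^{2M\ell}\En(g)+2e^{-\eta R/(2\tau)}J(t+R).
\]
The choice of $M$ ensures that
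$(2/\kappa)e^{-\eta R/(2\tau)}\le e^{-\eta R/(4\tau)}\le1/2$. Apply the inequality
successively at $t=r+iR$ for $i=0,\dots,\lfloor r/R\rfloor$. There are at least
$r/R$ such values, so
\[
 J(r)\le16\kappa^{-1}e^{2M\ell}m^2\,\En(g)+e^{-\eta r/(4\tau)}\|g\|_w^2 .
\]
As $m\le M(\delta+\tau)/\delta$, the result holds for $c_0$ small enough.
\end{proof}

The second family requires no continuity at all.

\begin{lemma}[Points with a large drop leak]\label{lem:leak2}
Let $f$ be thick, with exponent $q$ on $L_c$, and let $\varepsilon>0$. The set
$U=\{x\in L_c:\Delta(x)\ge\varepsilon\}$ leaks at rate
$\min(\delta,\tau)^{2n+2q+1}$.
\end{lemma}

\begin{proof}
Consider the pairs $(x,t)$ with $t\le c$ such that some compact connected subset of
$L_t$ contains $x$ and meets $L_{t-\varepsilon}$. They form a closed set. Indeed, a
sequence of nonempty compact connected subsets of $L_c$ has a subsequence converging
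in the Hausdorff distance to a compact connected set, and $f$ is lower
semicontinuous. The set $U$ is the preimage of this closed set under
$x\mapsto(x,f(x))$, so it is Borel.

Let $s=\min(\delta,\tau)/3$, with $t_0$ small enough that $s\le s_0$. Below, $K$ and
$K'$ are independent of $\delta$, $\tau$ and $g$. Cover $L_c$ by at most $Ks^{-n}$
cubes of side $s$. Fix $x\in U$. Since $C(x)$ is connected, it contains a chain
$x=p_0,\dots,p_m$ with $\|p_{j+1}-p_j\|\le s$ and $f(p_m)\le f(x)-\varepsilon$. A
shortest such chain has at most two points in each cube, so $m\le2Ks^{-n}$.

Set $x_0=x$, and draw $x_1,\dots,x_m$ independently, with $x_j$ uniform on
$A(p_j,s)$. Consecutive points are at distance at most $3s\le\delta$. As
$s\le\tau$, Lemma~\ref{lem:chain} applies with $a=1$ and $a'=\varepsilon/\tau-1$.
For $j\ge1$ the density of $x_j$ is at most $s^{-q}$. Hence
\begin{gather*}
 \E\,\Gamma_g(x_0,x_1)\le2^ns^{-q}\int\nu(x,y)\Gamma_g(x,y)\,dy,\qquad
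 \E\,h(x_m)\le s^{-q}\|g\|_w^2,\\
 \E\,\Gamma_g(x_j,x_{j+1})\le2^{n+2}s^{-2q}\,\En(g)\quad\text{for }1\le j<m .
\end{gather*}
Together with $m\le2Ks^{-n}$, these estimates give a bound on $h(x)$ that no longer
involves the chain. Integrating it over the bounded set $U$ yields
\[
 \int_Uwg^2\le K's^{-2n-2q}\big(\En(g)+e^{-\varepsilon/\tau}\|g\|_w^2\big).
\]
The additional power of $\min(\delta,\tau)$ in the rate absorbs the constants when
$t_0$ is small.
\end{proof}

\subsection{Convergence theorems}

The first theorem holds under the standing assumptions alone. For $U\subseteq D_f$,
let $\mathcal M(U)$ be the set of polls $k$ for which $x^k$ and $x^{k+1}$ are
distinct points of $U$.

\begin{theorem}[The objective values converge]\label{th:values}
Almost surely on $C_0$, the sequence $f(x^k)$ has a finite limit $f_*$, the
sequence $(x^k)$ is bounded, and
$\sum_{k\notin\mathcal P}\|x^{k+1}-x^k\|<\infty$. Moreover, if $U$ leaks at rate
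$\lambda$, then almost surely on $C_0$,
\begin{equation}\label{eq:payment}
 \sum_{k\in\mathcal M(U)}\lambda(\delta_k,\tau_k)
 \big(\tau_k+|f(x^{k+1})-f(x^k)|\big)<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Fix a leaking set $U$ with constants $c$ and $t_0$. The empty set, with rate zero,
is allowed. For each $K\ge0$, let $(z^k)_{k\ge K}$ start from $z^K=x^K$ and perform
polls forever with the parameters $(\delta_K,\tau_K)$, using the variables
$(u^k,\Lambda_k)_{k\ge K}$ and the rule~\eqref{eq:accept}. Conditionally on $\F_K$,
this is a frozen chain. Let $N>K$. By Lemma~\ref{lem:exp} and Markov's inequality,
the probability that $\delta_K,\tau_K\le t_0$ and that the inequality
\begin{equation}\label{eq:phase}
 f(z^N)-f(x^K)+2\tau_K\sum_{k=K}^{N-1}\varphi(z^k,z^{k+1})
 \le(n+8)\tau_K\log N+2(N-K)e^{-c/\tau_K}
\end{equation}
fails is at most $3N^{1+n/2}N^{-(n+8)/2}=3N^{-3}$. This bound is summable over the
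pairs $K<N$. So, almost surely on $C_0$, \eqref{eq:phase} holds for all large $K$
and all $N>K$. When the iterations $K,\dots,N-1$ belong to one poll phase, $z^k=x^k$
for $K\le k\le N$. The rule that ends the phase plays no role, since all pairs
$(K,N)$ are controlled at once.

Likewise, $\Lambda_k\le2\log(k+2)$ for all large $k$, almost surely.
By~\eqref{eq:accept}, all late search iterations satisfy
\begin{equation}\label{eq:search}
 f(x^{k+1})-f(x^k)+\mu\|x^{k+1}-x^k\|\le2\tau_k\log(k+2).
\end{equation}

Let $a_k$ be twice the summand of~\eqref{eq:payment} if $k\in\mathcal M(U)$, let
$a_k=\mu\|x^{k+1}-x^k\|$ if $k\notin\mathcal P$, and let $a_k=0$ otherwise. Cut the
iterations $K,\dots,N-1$ at the ends of the phases and add the
inequalities~\eqref{eq:phase} and~\eqref{eq:search}. For all large $K$ and all
$N>K$,
\[
 f(x^N)-f(x^K)+\sum_{k=K}^{N-1}a_k
 \le(n+8)\sum_{k\in\mathcal I,\;k\ge K}\tau_k\log(k+2)+2\sum_{k\ge K}e^{-c/\tau_k}.
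\]
By $C_0$ and~\eqref{eq:summable}, the right-hand side tends to zero as
$K\to\infty$. Hence $f(x^k)$ is bounded above and
$\limsup f(x^k)\le\liminf f(x^k)$. Since $f$ is bounded below, $f(x^k)$ converges
and $\sum a_k<\infty$. Finally, the incumbents remain in a level set, which is
bounded.
\end{proof}

Under $C_0$, accumulation points therefore exist. Since $\delta_k\to0$, each of them
is a refined point, with the frame size in place of the mesh size. The next theorem
applies to all of them when $f$ is locally Lipschitz on $\R^n$.

\begin{theorem}[Every accumulation point is stationary]\label{th:stat}
Almost surely on $C_0\cap C_1$, every accumulation point $x_*$ of $(x^k)$ near which
$f$ is finite and Lipschitz satisfies $0\in\partial f(x_*)$.
\end{theorem}

\begin{proof}
Let $\bar x$, $r$, $\ell$, $\eta$ and $\kappa$ be as in Lemma~\ref{lem:descent}.
Countably many of the cubes $B(\bar x,r/4)$ cover, with their interiors, all the
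points to be excluded. It suffices to show that each such cube is almost surely
visited finitely often on $C_0\cap C_1$.

Let $V=B(\bar x,r/2)$, and let $\chi_k$ be the indicator of the $\F_k$-measurable
event $\{k\in\mathcal P,\ x^k\in V,\ \delta_k\le r/2\}$. Consider
\[
 G_k=\big\{\chi_k=1,\quad f(x^k+\delta_ku^k)\le f(x^k)-\eta\delta_k/2,\quad
 \Lambda_k>0\big\}.
\]
Lemma~\ref{lem:descent} gives $\mathbb P(G_k\mid\F_k)\ge\chi_k\kappa/2$. On $G_k$
the candidate is accepted and $k\in\mathcal M(B(\bar x,r))$. With the rate of
Lemma~\ref{lem:leak1}, the corresponding term of~\eqref{eq:payment} is at least
$c_0\min(1,\eta/2)\gamma_k$. Thus $\sum\gamma_k\ind_{G_k}<\infty$, and L\'evy's
lemma gives
\begin{equation}\label{eq:occupation}
 \sum_k\gamma_k\chi_k<\infty\qquad\text{almost surely on }C_0 .
\end{equation}

It remains to exclude brief visits. Let $\xi_k=\delta_ku^k$ if $\chi_k=1$
and~\eqref{eq:accept} holds, and $\xi_k=0$ otherwise. The vector $u^k$ is centred.
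When $\chi_k=1$, the acceptance probability given $u^k$ differs from $1/2$ by at
most $\min\{1/2,\ell\delta_k/(4\tau_k)\}$. Therefore
\begin{equation}\label{eq:moments}
 \big\|\E[\xi_k\mid\F_k]\big\|\le\max(1,\ell)\,\gamma_k\chi_k,\qquad
 \|\xi_k\|^2\le\delta_k^2\chi_k\le2\gamma_k\chi_k .
\end{equation}
By~\eqref{eq:occupation} and martingale convergence, $\sum\xi_k$ converges. The
search steps are summable by Theorem~\ref{th:values}, so the series
$\sum_k\ind_V(x^k)(x^{k+1}-x^k)$ converges as well. For $K$ large, all its partial
sums starting at $K$ have norm at most $r/4$. If $x^K\in B(\bar x,r/4)$ for such a
$K$, induction shows that $x^k\in V$ for all $k\ge K$.
Then~\eqref{eq:occupation} contradicts $C_1$.
\end{proof}

The main result replaces stationarity by minimality and removes the continuity
assumption.

\begin{theorem}[Every accumulation point is a local minimiser]\label{th:min}
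The following statements hold almost surely on $C_0\cap C_2$.
\begin{itemize}
\item[\emph{(i)}] If $f$ is thick, then $\liminf_k\Delta(x^k)=0$. In particular,
$f(x^k)\to\min f$ when the level sets are connected.
\item[\emph{(ii)}] If $f$ is tame, then all accumulation points of $(x^k)$ belong to
one minimal plateau, on which $f$ equals $\lim_kf(x^k)$. If the local minimisers
of $f$ in $D_f$ are isolated, the whole sequence converges to one of them.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix an integer $c$ and a rational $\varepsilon>0$. Let $q$ and $s_0$ be the
thickness constants on $L_c$, and let $U$ be the set of Lemma~\ref{lem:leak2}. Write
$s_k=\min(\delta_k,\tau_k)$, and consider
\[
 G_k=\big\{k\in\mathcal P,\ x^k\in L_c,\ s_k\le s_0\big\}\cap
 \big\{x^k+\delta_ku^k\in A(x^k,s_k),\ \Lambda_k>1\big\}.
\]
On the first of these two events,
$\mathbb P(G_k\mid\F_k)\ge2^{-n}s_k^q/(1+e)$. On $G_k$ the candidate is accepted,
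because $s_k<\tau_k\Lambda_k$.

Suppose that $x^k\in U$ for all large $k$. Then every large $k$ for which $G_k$
occurs belongs to $\mathcal M(U)$, and~\eqref{eq:payment} gives
$\sum s_k^{2n+2q+2}\ind_{G_k}<\infty$. By L\'evy's lemma,
\begin{equation}\label{eq:exponent}
 \sum_{k\in\mathcal P}s_k^{2n+3q+2}<\infty,
\end{equation}
contrary to $C_2$. This excludes the supposition, almost surely, for all pairs
$(c,\varepsilon)$ at once. As $f(x^k)$ is bounded, $\liminf\Delta(x^k)=0$. When the
level sets are connected, $\Delta=f-\min f$, and the second assertion follows from
the convergence of $f(x^k)$.

(ii) A level set has finitely many components, all compact, so they lie at positive
distance from each other. A minimiser of $f$ over $C(x^k)$ is therefore a local
minimiser of $f$. Hence the numbers $m_k=\min_{C(x^k)}f$ take finitely many values.
By (i) they tend to $f_*$ along a subsequence, so $m_k=f_*$ for infinitely many $k$.

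The sequence $(x^k)$ is bounded and its steps tend to zero, so its set of
accumulation points is connected. By lower semicontinuity this set lies in
$L_{f_*}$, hence in one component $C$ of $L_{f_*}$. Choose a bounded open set
$O\supseteq C$ whose closure meets no other component. Then $f>f_*$ on
$\overline O\setminus C$, and $\inf_{\partial O}f>f_*$ by compactness.

Take a large $k$ with $m_k=f_*$. Then $x^k\in O$ and
$f_*\le f(x^k)<\inf_{\partial O}f$. The connected set $C(x^k)$ misses $\partial O$,
so it lies in $O$. It contains a point of value $f_*$, which must belong to $C$. As
$C$ is a connected subset of $L_{f(x^k)}$, it follows that $C\subseteq C(x^k)$.
Thus $f\ge m_k=f_*$ on $C$, and $C$ is a minimal plateau of value $f_*$. If local
minimisers are isolated, the connected set $C$ is a single point.
\end{proof}

Only the exponent in~\eqref{eq:exponent} is used. For a locally Lipschitz function
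it is therefore enough that the series in $C_2$ diverges for the exponent $5n+5$,
which allows polynomially decreasing parameters. In comparison with
\cite[Theorem 3.9]{AABL}:
\begin{itemize}
\item the conclusions concern all accumulation points, and the values converge;
\item Clarke stationarity becomes limiting stationarity on the same class of
functions, and local minimality on tame functions;
\item Theorem~\ref{th:min} needs neither $D_f=\R^n$ nor continuity.
\end{itemize}
For instance, the ``Moustache'' problem of~\cite{AABL} has its solutions on the
boundary of $D_f$ and lies outside the theory given there. It satisfies
Lemma~\ref{lem:classes}(ii) and has connected level sets, so Theorem~\ref{th:min}
gives convergence to its optimal value.

%===================================%
\section{Study of analytical problems}\label{sec:4}
%===================================%

This section uses explicit functions to test the conditions $C_1$ and $C_2$, and then
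the original algorithm.

\subsection{Sharpness of the two divergence conditions}

Among the prescribed poll-only schedules that satisfy $C_0$, the next proposition
shows that $C_1$ and $C_2$ characterise those for which the conclusions of
Theorems~\ref{th:stat} and~\ref{th:min} hold on all problems.

\begin{proposition}[Both conditions are necessary]
Let $(\delta_k,\tau_k)$ be deterministic and let every iteration be a poll.
\begin{itemize}
\item[\emph{(i)}] If $C_1$ fails, there is a convex Lipschitz function with bounded
level sets for which, with positive probability, no accumulation point is Clarke
stationary.
\item[\emph{(ii)}] If $C_2$ fails, there is a tame semialgebraic function on $\R^2$
for which, with positive probability, $\Delta(x^k)=1$ for all $k$ and no
accumulation point lies in a minimal plateau.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $S=\sum\gamma_k$ and $f(x)=\|x-z\|$. The bounds~\eqref{eq:moments} apply to
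every step, with $\ell=1$. By Doob's inequality,
$\E\sup_k\|x^k-x^0\|\le S+2\sqrt{2nS}$, whatever $z$ is. For $z$ far enough from
$x^0$, the sequence stays at distance at least one from $z$ with probability at least
$1/2$. The only Clarke stationary point is $z$.

(ii) Let $\sum\min(\delta_k,\tau_k)^q<\infty$ and $p=q+1$. Consider the rectangle
$Q=[-1,0]\times[-1,1]$ and the horn $H=\{x:0<x_1\le2,\ |x_2|\le x_1^p\}$. Set
\[
 f=0\ \text{ on }Q,\qquad f(x)=|x_2|^{1/p}-\max(0,x_1-1)\ \text{ on }H,\qquad
 f=+\infty\ \text{ elsewhere}.
\]
This function is continuous on its domain, which is compact and is the closure of its
interior. It is tame by Lemma~\ref{lem:classes}. The set $L_0$ is connected and
$\min f=-1$. Hence $\Delta=1$ on $Q$, and no minimal plateau meets $Q$.

A poll from $Q$ reaches only points $y\in H$ with $y_1\le\delta$, and it accepts such
a point with probability at most $\exp(-|y_2|^{1/p}/\tau)$. The probability of
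entering $H$ is thus at most
\[
 \frac{\delta}{(2\delta)^2}\min\Big\{2\delta^p,\int_\R e^{-|t|^{1/p}/\tau}dt\Big\}
 =\frac12\min\Big\{\delta^q,\frac{p!\,\tau^p}{\delta}\Big\}
 \le\frac12\min\big\{1,\;p!\min(\delta,\tau)^q\big\}.
\]
These bounds are summable and at most $1/2$. Starting from $x^0\in Q$, the sequence
stays in $Q$ with positive probability.
\end{proof}

If $C_2$ fails and $\delta_k=O(\tau_k)$, even plain local minimality is lost. Take
$f(x)=\|x\|$ on $Q$ and $f(x)=-x_1$ on $H$. The probabilities of entering $H$ are at
most $\delta_k^q/2$, hence summable, and $Q$ contains no local minimiser.

\subsection{A counterexample for the original algorithm}

The notation of this subsection is that of~\cite[Section 2]{AABL}. The incumbent of
\dpmads is a point with the lowest estimate in the cache. The poll observes a new
point with standard deviation $\rho(r^k)$. It observes a known point again, with a
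standard deviation at most $\sigma_{max}$, only if its estimate is less precise than
$\rho(r^k)$. The frame size $\delta_p^k$ is at most doubled in an iteration, and it is
halved when the p-value $p^k$ is below $\beta_\ell$.

Take $n=1$, $f(x)=|x-3|$, the starting point $0$, and no search. Use the default
decreasing function $\rho$, for which $\sigma_{min}=0$, $\sigma_{max}=1$ and
$\rho(0)=1/2$, and any thresholds $0<\beta_\ell\le1/2\le\beta_u$. The first iteration
has $r^1=0$ and $\delta_p^1=1$. Let $r^{k+1}=r^k+1$ if $p^k\in[\beta_\ell,\beta_u]$,
and $r^{k+1}=r^k-1$ otherwise. On each side of the incumbent, poll the farthest mesh
point of the frame that has not been evaluated, or the farthest one if all have been.
These choices meet the hypotheses of~\cite[Theorem 3.9]{AABL}, and both unit
directions are polled at every iteration.

\begin{proposition}[One lucky observation can trap \dpmads]
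With positive probability, all incumbents of this instance lie in $[-1,1]$. In that
case no refined point is Clarke stationary.
\end{proposition}

\begin{proof}
Let $Z_1,Z_2,\dots$ be the standardised errors of the first observations of the
points other than $0$, in chronological order. They are independent standard normal
variables; let $\Phi$ be their distribution function. Choose $A>0$ so large that
$\Phi(-A/\sqrt2)<\beta_\ell$ and $\sum_{k\ge1}4^k\Phi(-A)^{k/100}<1$. Call a point
\emph{exceptional} if its $Z_i$ is below $-A$. By a union bound and independence, the
following event has positive probability: the first observation at $0$ is at most
$-2A$, and for every $k$ at most $k/100$ of $Z_1,\dots,Z_{2k}$ are below $-A$.

On this event, the claim is that every iteration $k$ has two new candidates,
$r^k\le0$ and $\delta_p^k\le2^{-0.9(k-1)}$. This is true for $k=1$; assume it up to
$k$. As $\rho(r)\ge1/2$ for $r\le0$, the point $0$ is observed only once and no point
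is observed more than four times. Every incumbent thus has an estimate at most $-2A$
when it is selected. Only incumbents are observed again. A non-exceptional point other
than $0$ has a first observation at least $-A$, so it never becomes the incumbent.

At most $4k/100$ of the first $k$ iterations observe an exceptional point. Each of the
others has a p-value at most $\Phi(-A/\sqrt2)<\beta_\ell$, so it halves the frame and
lowers $r$. Hence $r^{k+1}\le0$ and $\delta_p^{k+1}\le2^{-0.9k}$. If $k<100$, the next
candidates are the new points $\pm2^{-k}$. If $k\ge100$, each side of the frame holds
$1/\delta_p^{k+1}>2k+1$ mesh points, so new candidates exist. This proves the claim.

An exceptional point is created at an iteration $k\ge100$, within $\delta_p^k$ of an
earlier incumbent. All incumbents therefore lie within
$\sum_{k\ge100}2^{-0.9(k-1)}<1$ of the origin, where $f^\circ(x;1)=-1$.
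\end{proof}

The proposition concerns the theorem as stated in the November 2019 version
of~\cite{AABL}. It says nothing about \mpmads, or about \dpmads with its
re-estimating search enabled.

%===================================%
\section{Discussion}
%===================================%

Control over the precision can be used to shape the law of a comparison as well as to
reduce its error. With a logistic law, the wrong decisions of an entire phase cost no
more than $O(\tau\log k)$. The same wrong decisions carry the incumbent across flat
regions and through narrow passages, which is how the algorithm leaves stationary
points that are not minimisers. Condition $C_2$ makes this precise: long phases at low
precision must recur, while the precision is free to be high in between. This gives a
theoretical reason to prefer the dynamic control advocated in~\cite{AABL}.

The results have limits. They are asymptotic, they give no bound on the total number
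of draws, and no numerical comparison is reported. Condition $C_0$ is only shown to be
sufficient. For a thick function that is not tame, Theorem~\ref{th:min} gives a
vanishing drop along a subsequence, and local minimality is not claimed. It would also
be of interest to know whether the conclusions survive when cached observations are
reused in the comparisons, or when the constraints themselves are noisy.

\end{document}
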